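# Learning Nondeterministic Timed Automata with Bounded Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An, Zhan, Zhan and Zhang showed that nondeterministic real-time automata can be learned with a number of queries polynomial in the number of residuals of the target. These automata constrain only the delay between consecutive events, and they can be determinized. We extend the theorem to nondeterministic timed automata with any number $c$ of additional clocks, provided that the target language has finite *wait degree* $d$. We have $d=0$ when the additional clocks are tested only by $x<k$, $x\le k$ and $x=k$, and $d\le c$ for deterministic automata. The class contains languages that no deterministic timed automaton recognizes.

The number of residuals is replaced by the number $N$ of *local residuals* that remember at most $2(c+d)+1$ past instants. This number is finite, although it can be exponentially large. The learner's query count is polynomial in $N$, the alphabet size, the largest constant and the counterexample length. For fixed $c+d$, its running time is polynomial too. On a real-time language it returns the canonical residual real-time automaton, with smaller query bounds than the original algorithm. We also prove that the number of remembered instants must be linear in $d$ for such a theorem to hold.

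## 1. Model learning and the minimally adequate teacher

In Angluin's framework [2], a learner identifies a language $\mathcal L$ through two kinds of queries. A *membership query* asks whether a word is in $\mathcal L$. An *equivalence query* submits an automaton, and the teacher either accepts it or returns a word on which it is wrong.

An, Zhan, Zhan and Zhang [1] gave two algorithms that learn the canonical residual real-time automaton (CRRTA) of a real-time language. We present an algorithm, **NTALearning**, that also handles nondeterministic automata with clocks whose resets are hidden from the learner.

In the table below, $m$ is the alphabet size, $\kappa$ the largest constant and $h$ the length of the longest counterexample. For a real-time language, $n$ is the number of residuals. For a language with $c$ clocks and wait degree $d<\infty$ (Section 2), we put $r=c+d+1$. Then $N$ is the number of local residuals of width at most $2r-1$ (Section 4). In the real-time case $r=1$ and $N\le 2n$.

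| Algorithm | Targets | Equivalence queries | Membership queries |
|---|---|---|---|
| NRTALearning [1] | real-time | $O(n^2+m\kappa n)$ | $O(nh^2(n^2+m\kappa n)^2)$ |
| Extended-NL\* [1] | real-time, $\kappa$ known | $O(n^2)$ | $O(h\kappa mn^3)$ |
| Theorem 12 | real-time | $O(n+\log\kappa)$ | $O(m\kappa n^2+h(n+\log\kappa))$ |
| **Theorem 11** | **$c$ clocks, finite wait degree $d$** | $O((d+1)N+\log\kappa)$ | $O(rm\kappa N^2+rh((d+1)N+\log\kappa))$ |

The last row is the main result. The learner is given only the alphabet, and all its hypotheses are ordinary timed automata.

## 2. Timed automata

A timed word is a sequence $\omega=(\sigma_1,\tau_1)\cdots(\sigma_j,\tau_j)\in(\Sigma\times\mathbb R_{\ge0})^*$. Its *timestamps* are $t_i=\tau_1+\dots+\tau_i$, and its duration is $\mathrm{dur}(\omega)=t_j$. The start, at $t_0=0$, counts as an event. The *phase* of a real number is its fractional part.

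**Definition (Timed automata).** A timed automaton is a tuple $\mathcal A=(Q,\Sigma,C,\Delta,Q_0,F)$ where

- $Q$ is a finite set of locations, with initial locations $Q_0$ and accepting locations $F$;
- $C$ is a set of $c$ clocks, all reset at the start;
- $\Delta$ is a finite set of transitions $(q,\sigma,I,g,D,q')$. Here $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$ and $D\subseteq C$. The guard $g$ is a conjunction of constraints $x\bowtie k$ with $x\in C$, $k\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

Such a transition reads $(\sigma,\tau)$ if $\tau\in I$ and $g$ holds after the clocks have advanced by $\tau$. It then resets the clocks in $D$. The automaton is *deterministic* if it has at most one run on each word.

The intervals $I$ can be simulated by one more clock, so this is the model of Alur and Dill [3]. Real-time automata are the case $c=0$. Throughout, $\mathcal A$ is a timed automaton for the target $\mathcal L$, and the integer $\kappa\ge1$ bounds its constants. Counterexamples have rational delays.

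**Example.** Let $\mathcal L_1$ consist of the words in which some two letters $a$ are exactly one time unit apart. One clock suffices: guess the first $a$, reset $x$, and later test $x=1$.

No deterministic automaton recognizes $\mathcal L_1$. If it has $c$ clocks, give it $c+2$ letters $a$ at distinct times in $(0,1)$. Some letter other than the last is not the latest reset of any clock. Moving that letter slightly changes the residual but not the configuration reached.

### Warps and frames

- A **warp** is an increasing bijection $\pi$ of $\mathbb R$ with $\pi(0)=0$ and $\pi(t+1)=\pi(t)+1$. It acts on a word through its timestamps. Every increasing map between finite subsets of $(0,1)$ extends to a warp by linear interpolation. "Fixes" always means "fixes pointwise".
- A **frame** of **width** $e$ is a set $X=\{x_1<\dots<x_e\}\subset(0,1)$. We put $x_0=0$ and $x_{e+1}=1$, and call $i$ the *rank* of $x_i$. The **grid** of $X$ is $G(X)=(X\cup\{0\})+\mathbb Z$.
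- For a word $v$, the frame $X\ominus v$ has the grid
$$\big(G(X)\cup(\{\text{timestamps of }v\}+\mathbb Z)\big)-\mathrm{dur}(v).$$
  For one letter with delay $\tau$ we write $X\ominus\tau$. Its width is at most $|X|+1$.
- The frame $\mathrm{Ph}(u)=\emptyset\ominus u$ lists the nonzero phases of the events of $u$, with time measured from the end of $u$. The **age** of $p\in\mathrm{Ph}(u)$ is the time since the last event of phase $p$.

A run depends only on the letters and on the comparisons $t_j-t_i\bowtie k$. Warps preserve these comparisons. Hence $\mathcal L$ is invariant under warps, and
$$uv\in\mathcal L\iff u\cdot\pi v\in\mathcal L\qquad\text{whenever $\pi$ fixes }\mathrm{Ph}(u).\tag{1}$$

**Definition (Wait degree).** A phase $p\in\mathrm{Ph}(u)$ is a *waiting phase* of $u$ if there are a word $v$ and a warp $\pi$ such that

- $\pi$ fixes $\mathrm{Ph}(u)\setminus\{p\}$, and $\pi(t)\ge t$ for all $t$;
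- no timestamp of $\pi v$ has phase $p$;
- $uv\notin\mathcal L$ and $u\cdot\pi v\in\mathcal L$.

The *wait degree* $d$ of $\mathcal L$ is the supremum, over all $u$, of the number of waiting phases of $u$.

Thus $p$ is a waiting phase if postponing future events beyond $p$ can turn rejection into acceptance. Call a clock *lower-tested* if it occurs in a constraint $x>k$ or $x\ge k$.

**Proposition 1 (Languages of finite wait degree).**

1. If $\mathcal A$ has no lower-tested clock, then $d=0$. The delay intervals may be arbitrary.
2. If all runs on the same word give the same values to the lower-tested clocks, then $d\le c$. This covers every deterministic automaton.
3. The wait degree of a union or an intersection of two languages is at most the sum of their wait degrees.

*Proof.* Let $v,\pi$ witness that $p$ is a waiting phase of $u$, and take an accepting run on $u\cdot\pi v$. On $uv$, the same transitions violate some constraint. The only comparisons that can differ are those between an event of $v$ and an event of $u$ of phase $p$. So the constraint concerns a clock last reset in $u$, at a time $y$ of phase $p$.

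The constraint holds for the non-integer value $\pi(t)-y$ and fails for $t-y\le\pi(t)-y$. It is therefore a lower bound. Hence every waiting phase is the reset phase of a lower-tested clock at the end of some run on $u$. This gives 1 and 2.

For 3, a witness for the union or the intersection is a witness for one of the two languages. ∎

In particular, every real-time language has wait degree $0$, and so does $\mathcal L_1$.

## 3. Motivation and basic ideas

**Previous work.** The algorithms of [1] build on residual automata [4] and on NL\* [5]. Residual symbolic automata [6] and alternating real-time automata [7] can also be learned. The symbolic approach has a better dependence on $\kappa$ than ours, but these models constrain only single delays.

For models with more timing memory, there are learners for event-recording automata [8], deterministic one-clock automata [9] and deterministic multi-clock automata [10, 11]. The bounds in [10, 11] are exponential in the size of the target when the teacher is an ordinary one. All the algorithms above learn determinizable languages only. Outside the timed setting, Moerman and Sammartino [12] learn residual nominal automata, which need not be determinizable.

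**The obstacle.** A residual of $\mathcal L_1$ can depend on arbitrarily many past instants. There are infinitely many residuals even up to warps, so the counting argument of [1] does not apply.

**Basic ideas.**

- Remember only a few phases, and round every other past instant down to a remembered phase. One membership query evaluates the resulting *local residual*, and there are finitely many of these.
- An accepting run needs at most $c$ remembered phases at a time. The hypothesis guesses which ones.
- Forgetting a phase can cause a false acceptance only if the rounding crosses a waiting phase. This rules out at most $d$ choices, and counterexamples reveal them.

Several ingredients come from elsewhere. Warps are the timed automorphisms of [13, 14]. The reduced table and the step-by-step analysis of a counterexample follow Rivest and Schapire [15]. Learning a finite automaton over register operations is the method of [16] for session automata. Treating unremembered data as fresh is familiar from register automata [17]. Separating lower from upper clock bounds is a standard idea in verification [18].

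## 4. Local residuals

Let $X\subseteq Y$ be frames. A word is **$(X,Y)$-packed** if, for each of its timestamps $t$, the interval $[t,t')$ contains no point of $G(Y)$, where $t'$ is the least point of $G(X)$ with $t'\ge t$.

Every word can be made packed by a warp that fixes $X$: push the phases in each gap of $X$ close to the right end of that gap. Any two packed words obtained in this way differ by a warp that fixes $Y$.

**Definition (Local residuals).** A *node* is a pair $s=(u,X)$ with $X\subseteq\mathrm{Ph}(u)$. A *test* is a pair $\eta=(Z,v)$ of a frame and a word. The width of either is the width of its frame.

When the widths agree, choose a warp $\pi$ such that $\pi Z=X$ and $\pi v$ is $(X,\mathrm{Ph}(u))$-packed. The *outcome* $f(s,\eta)$ is $1$ if $u\cdot\pi v\in\mathcal L$, and $0$ otherwise. The function $f(s,\cdot)$ is the *local residual* of $s$. We write $N_e(\mathcal L)$ for the number of local residuals of width at most $e$.

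By (1), the outcome does not depend on the choice of $\pi$. It costs one membership query, and it is unchanged when a warp is applied to the test. So we may assume $Z=X$ whenever convenient.

We also need tests that forget part of the frame at a later moment. For $Y\subseteq Z$, define the **two-stage test**
$$T(Z,Y,v_1,v_2)=(Z,\ v_1\cdot\rho v_2),$$
where the warp $\rho$ fixes $Y\ominus v_1$ and makes $\rho v_2$ a $(Y\ominus v_1,Z\ominus v_1)$-packed word. Different choices of $\rho$ give the same test up to a warp. If $v_2=\epsilon$ or $Y=Z$, it is $(Z,v_1v_2)$ up to a warp.

### Outcomes as rounding

For a real $g$, let $g^+$ be a formal point above $g$ and below every larger real. For a grid $G$, let $\lfloor y\rfloor_G$ be the greatest point of $G$ that is at most $y$. Define
$$[y]_G=\begin{cases}y&\text{if }y\in G,\\ \lfloor y\rfloor_G^{\,+}&\text{otherwise,}\end{cases}\qquad\qquad [g^+]_G=\lfloor g\rfloor_G^{\,+}.$$

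Measure time from the end of $u$. A run on $u$ leaves each clock with a reset time $y\le0$. Until the clock is reset again, a constraint $x\bowtie k$ at time $t$ means $t-k\bowtie y$. This also makes sense when $y$ is a formal point.

**Lemma 2 (Rounding).** Let $s=(u,X)$ and $Y\subseteq X$, and put $G'=G(Y)\cup(\{\text{timestamps of }v_1\}+\mathbb Z)$. Then $f(s,T(X,Y,v_1,v_2))=1$ if and only if some run of $\mathcal A$ on $u$ continues to acceptance on $v_1v_2$ when each reset time $y$ inherited from $u$ is replaced

- by $[y]_{G(X)}$ while $v_1$ is read, and
- by $[[y]_{G(X)}]_{G'}$ while $v_2$ is read.

*Proof.* Let $t$ be a timestamp of an $(A,B)$-packed word, and let $\alpha$ be $g$ or $g^+$ with $g\in G(B)$. We claim that $t-k$ compares with $\alpha$ as it does with $[\alpha]_{G(A)}$. If $g\in G(A)$, the two points coincide. Otherwise packedness gives $t-k\ne g$, and $t-k<g$ holds exactly when $t-k\le\lfloor g\rfloor_{G(A)}$. This proves the claim. Moreover, the comparison with $[\alpha]_{G(A)}$ is unchanged when a warp fixing $A$ is applied to $t$.

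Take $(A,B)=(X,\mathrm{Ph}(u))$. It follows that $(X,v)$ has outcome $1$ exactly when some run on $u$ continues to acceptance on $v$ with the reset times $[y]_{G(X)}$.

Now let $v=v_1\cdot\rho v_2$. Apply the claim again with $(A,B)=(Y\ominus v_1,X\ominus v_1)$, measuring time from the end of $v_1$. This replaces $\rho v_2$ by $v_2$ and produces the second rounding. Comparisons that involve no inherited reset time are preserved by both warps, because $\rho$ fixes $\mathrm{Ph}(v_1)$. ∎

**Theorem 3 (Finitely many local residuals).** Let $b=|Q|(2\kappa(e+1)+2)^c$.

1. For every timed automaton, $N_e(\mathcal L)\le(e+1)2^b$.
2. If $\mathcal A$ is deterministic, then $N_e(\mathcal L)\le(e+1)(b+1)$.
3. If $\mathcal L$ is a real-time language with $n$ residuals, then $N_e(\mathcal L)\le(e+1)n$.
4. Both $N_e(\mathcal L\cup\mathcal L')$ and $N_e(\mathcal L\cap\mathcal L')$ are at most $N_e(\mathcal L)N_e(\mathcal L')$.

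*Proof.* By Lemma 2 with $v_2=\epsilon$, a local residual is determined by its width and by the set of reachable pairs of a location and a vector of rounded reset times. Here rounded times are identified by their positions in the grid.

A rounded time is a grid point in $[-\kappa,0]$, or $g^+$ for a grid point $g\in[-\kappa,0)$, or it lies below $-\kappa$. All times of the last kind behave alike. So there are at most $b$ pairs, which gives 1. For a deterministic automaton the set has at most one element, which gives 2. For the minimal complete deterministic real-time automaton, the set is one of $n$ locations, which gives 3.

Finally, the word queried for an outcome does not depend on the language. This gives 4. ∎

For $c=0$, the first bound is the usual subset construction. The true number can be much smaller. For example, let $\mathcal K$ be a real-time language with $n$ residuals. Then $\mathcal K\cap\mathcal L_1$ has $c=1$, $d=0$ and $N=O(n)$.

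### Moves between nodes

Fix an integer $\theta\ge1$, which will be the learner's guess for a number above $\kappa$. A node $s=(u,X)$ of width $e$ has a successor $s\cdot\lambda$ for each of the following **labels** $\lambda$.

- A **drop** $\delta_i$, for $1\le i\le e$. The successor is $(u,X\setminus\{x_i\})$.
- A **short label** $(\sigma,k,J)$, for $0\le k<\theta$. Here $J$ is one of the $2e+2$ cells $\{x_i\}$ and $(x_i,x_{i+1})$, $0\le i\le e$, identified by its position. The successor is $(u(\sigma,\tau^\circ),X\ominus\tau^\circ)$, where $\tau^\circ$ has integer part $k$. Its phase is $x_i$ if $J=\{x_i\}$, and otherwise the midpoint of the last gap of $\mathrm{Ph}(u)$ inside $J$.
- A **long label** $(\sigma,\infty)$. The successor is $(u(\sigma,\theta),\emptyset)$.

Tests have successors too. We put $(Z,v)\cdot\delta_i=(Z\setminus\{z_i\},v)$. The first letter of a test $\eta=(Z,(\sigma,\tau)v)$ determines a label $\lambda$:

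- If $\tau<\theta$, then $\lambda$ is the short label given by $\sigma$, $\lfloor\tau\rfloor$ and the cell of $Z$ containing the phase of $\tau$. We put $\eta\cdot\lambda=(Z\ominus\tau,v)$.
- If $\tau\ge\theta$, then $\lambda=(\sigma,\infty)$. We put $\eta\cdot\lambda=(\emptyset,v)$.

**Lemma 4 (Moves).** We have $f(s,\eta)=f(s\cdot\lambda,\eta\cdot\lambda)$ in each of these cases:

- (a) $\lambda$ is short;
- (b) $\lambda$ is long and $\theta>\kappa$;
- (c) $\lambda=\delta_i$, $\eta=(Z,v)$, and $v$ has no phase in $(z_{i-1},z_i]$.

Moreover, (d) given a width $e$, a label $\lambda$ for that width and a test $\eta'$ of the successor width, one can compute a test $\eta$ with $f(s,\eta)=f(s\cdot\lambda,\eta')$ for all nodes $s$ of width $e$.

*Proof.* (a) Warp $\eta$ to $(X,(\sigma,\tau^\circ)v')$, with $v'$ packed for the node $s\cdot\lambda$. Starting at any timestamp and moving right, we reach $G(X)\cup(\tau^\circ+\mathbb Z)$ without passing a point of $G(\mathrm{Ph}(u))$. By the choice of $\tau^\circ$, we can continue to $G(X)$ without passing one. So $(\sigma,\tau^\circ)v'$ is packed for $s$. Both outcomes are therefore the membership of $u(\sigma,\tau^\circ)v'$.

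(b) All delays above $\kappa$ enable the same transitions. After such a delay, each clock is either $0$ or above $\kappa$. So membership depends neither on the delay nor on which warp is applied to the rest of the word.

(c) An image of $v$ that is packed for $s$ is also packed for $s\cdot\delta_i$.

(d) For a short label, choose $Z$ and $\tau$ with that label. Warp $\eta'$ to the form $(Z\ominus\tau,v)$, and use (a). For $\delta_i$, insert a new element of rank $i$ into the frame of $\eta'$, so close to its predecessor that (c) applies.

For a long label and $\eta'=(\emptyset,v)$, take $\eta=(Z,(\sigma,\theta)v)$ with $Z$ below all nonzero phases of $v$. Packing puts these phases in the last gap of $\mathrm{Ph}(u)$. Since $\theta$ is an integer, $\mathrm{Ph}(u(\sigma,\theta))=\mathrm{Ph}(u)$. So the same word can be queried on both sides. ∎

A rank $i$ is **unsafe** at $s$ if some test $\eta$, called a *witness*, has $f(s,\eta)=0$ and $f(s\cdot\delta_i,\eta\cdot\delta_i)=1$.

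**Lemma 5 (Few unsafe drops).** Every node has at most $d$ unsafe ranks.

*Proof.* Let $i$ be unsafe at $(u,X)$. We show that $[x_i,x_{i+1})$ contains a waiting phase of $u$. These intervals are disjoint, so the lemma follows.

Take a witness $(X,v)$ with $v$ packed. Let
$$p_0<p_1=x_i<\dots<p_l<p_{l+1}=x_{i+1}$$
be consecutive points of $\mathrm{Ph}(u)\cup\{0,1\}$. The phases of $v$ in $(x_{i-1},x_i]$ form a group lying in $(p_0,p_1]$, and $v$ has no phase in $(p_1,p_l]$.

Put $v^0=v$. For $1\le j\le l$, obtain $v^j$ by moving the group, in order, into $(p_j,p_{j+1})$, below any other phases there. Then $v^l$ is packed for $(u,X\setminus\{x_i\})$, and it is the image of $v$ under a warp fixing $X\setminus\{x_i\}$. Hence $uv^0\notin\mathcal L$ and $uv^l\in\mathcal L$.

Choose $j$ with $uv^{j-1}\notin\mathcal L$ and $uv^j\in\mathcal L$. We have $v^j=\pi v^{j-1}$ for a warp with $\pi(t)\ge t$ that fixes $\mathrm{Ph}(u)\setminus\{p_j\}$. Also, $v^j$ has no phase $p_j$. So $p_j$ is a waiting phase. ∎

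The next lemma holds for every timed automaton, whatever its wait degree.

**Lemma 6 (Few necessary phases).** Let $s$ have width $|Z|$, and let $Y\subseteq Z$. For $z\in Z$, write $s-z$ for the successor of $s$ that drops the rank of $z$.

- (a) If $\mathrm{dur}(v_1)>\kappa$ or $v_2=\epsilon$, then $f(s,T(Z,\emptyset,v_1,v_2))=f(s,(Z,v_1v_2))$.
- (b) If $f(s,T(Z,Y,v_1,v_2))=1$, then all but at most $c$ elements $z\in Y$ satisfy
$$f(s-z,\ T(Z\setminus\{z\},Y\setminus\{z\},v_1,v_2))=1.$$
- (c) If $z\in Z\setminus Y$, then $f(s,T(Z,Y,\epsilon,v_2))=f(s-z,T(Z\setminus\{z\},Y,\epsilon,v_2))$.

*Proof.* Assume that $Z$ is the frame of $s$, and use Lemma 2.

(a) While $v_2$ is read we have $t-k>0$. So $t-k$ exceeds every inherited reset time, however it is rounded.

(b) Fix a run given by Lemma 2. For each of its $c$ inherited reset times $y$, exclude the phase of $\lfloor y\rfloor_{G(Y)}$. Let $z\in Y$ be a phase that is not excluded.

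Put $g=\lfloor y\rfloor_{G(Z)}$ and $g'=\lfloor g\rfloor_{G'}$. Both grids contain $G(Y)$, so
$$\lfloor y\rfloor_{G(Y)}\le g'\le g\le y.$$
If $g$ or $g'$ had phase $z$, it would lie in $G(Y)$ and hence equal $\lfloor y\rfloor_{G(Y)}$. That phase was excluded. Removing $z$ therefore changes neither rounding of any $y$, and the same run accepts.

(c) Here $G'=G(Y)$, and $[[y]_{G(X)}]_{G(Y)}=[y]_{G(Y)}$ for every frame $X\supseteq Y$. ∎

## 5. NTALearning

### The observation table

The table $\mathcal T$ consists of

- a set $S$ of nodes, initially containing only the root $(\epsilon,\emptyset)$;
- integers $W$ and $\theta$, initially $0$ and $1$;
- a set $E$ of tests, which includes a test with the empty word for each width up to $2W+1$;
- a set of *marks*, initially empty. A mark is an unsafe rank of a node in $S$, stored with a witness.

The labels *available* at $s\in S$ are all its drops and, if its width is at most $2W$, all its short and long labels. The *row* of a node consists of its width and its outcomes on the tests of that width in $E$. There are two table conditions.

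- **Reduced:** the nodes of $S$ have distinct rows.
- **Closed:** for each $s\in S$ and each available $\lambda$, some node of $S$ has the row of $s\cdot\lambda$. We call it the *representative* of $s\cdot\lambda$.

We close the table by adding successors with new rows to $S$, one at a time. This keeps it reduced.

### From $\mathcal T$ to $M$

A closed table defines a finite graph $M$ on $S$. For each available label $\lambda$, it has an edge from $s$ to the representative of $s\cdot\lambda$.

A **walk** on a word $\omega$ is a sequence of positions $(s,\eta)$ that starts at the root with the test $(\emptyset,\omega)$. A move with label $\lambda$ follows the edge of $M$ and replaces $\eta$ by $\eta\cdot\lambda$. The frame of $\eta$ consists of phases of the prefix read so far, so its elements have ages.

A position is *ready* if its width is at most $2W$ and all ages are below $4\theta$. A walk may read a letter only from a ready position, and it may drop only unmarked ranks. It *accepts* if it reads all of $\omega$ and ends in a ready position whose node $(u,X)$ has $u\in\mathcal L$. The choice of drops is the source of nondeterminism.

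A walk that reads $j$ letters has at most $2j$ moves. The outcome at its first position is the membership of $\omega$.

### From $M$ to $\mathcal H$

**Lemma 7 (Hypothesis).** The words with an accepting walk are recognized by a timed automaton $\mathcal H$ with $2W+1$ clocks. It can be built in time polynomial in $|S|$, $m$ and $(2(W+1)\theta)^{W+1}$. For $W=0$, it is a deterministic real-time automaton.

*Proof.* A location stores a node of width $e\le2W$ and the integer parts $a_1,\dots,a_e<4\theta$ of the ages. It also names distinct clocks $\gamma_0,\dots,\gamma_e$. After each transition, $\gamma_0$ is $0$ and $\gamma_i$ holds the age $a_i+1-z_i$ of the frame element $z_i$.

Consider a delay $\tau$ with integer part $k<\theta$. Its phase is below, equal to or above $z_i$ exactly when the advanced clock $\gamma_i$ is below, equal to or above $a_i+1+k$. So a short label is expressed by the interval $[k,k]$ or $(k,k+1)$, together with one constraint on each $\gamma_i$.

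In these three cases, respectively, the integer part of the age becomes $a_i+k$, the element leaves the frame, or the integer part becomes $a_i+k+1$. If $\tau$ is not an integer, the previous event enters the frame. Its age has integer part $k$ and is held by $\gamma_0$. A long label is expressed by the interval $[\theta,\infty)$ and empties the frame.

A transition of $\mathcal H$ performs one letter move, followed by any sequence of unmarked drops that ends in a ready position. It resets an unused clock, which becomes the new $\gamma_0$. There are at most $|S|(2W+1)!(4\theta)^{2W}$ locations, and $O((2W+1)!)$ drop sequences after each letter move. For $W=0$, the drops are forced, and the one clock is never tested and can be omitted. ∎

The proof also shows that the integer parts of the ages along a walk depend only on its labels.

### Processing counterexamples

An **update** is one of the following.

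- **U1.** Add to $E$ a test that separates some $s\cdot\lambda$ from its representative. Closing the table then enlarges $S$.
- **U2.** Add a new mark.
- **U3.** Double $\theta$, after establishing that $\theta\le\kappa$.
- **U4.** Increase $W$ by one, after establishing that $W<c+d$.

We show that every counterexample yields an update.

**Lemma 8 (Negative words).** Suppose that $\omega\notin\mathcal L$, and that a walk on $\omega$ with $j$ moves ends at a position with outcome $1$. The walk need not read all of $\omega$. Then $O(j)$ membership queries yield an update.

*Proof.* The first outcome is $0$. So some move $\lambda$ leads from a position $(s,\eta)$ with outcome $0$ to a position $(s',\eta\cdot\lambda)$ with outcome $1$. Query $f(s\cdot\lambda,\eta\cdot\lambda)$.

If it is $0$, the test $\eta\cdot\lambda$ gives U1. If it is $1$, then $\lambda$ is not short, by Lemma 4(a). A long label gives U3, by Lemma 4(b). A drop was unmarked and now has the witness $\eta$, which gives U2. ∎

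This handles every word that $\mathcal H$ wrongly accepts. For wrongly rejected words, we must be able to discard old phases, since $\mathcal H$ cannot keep them forever. The next lemma deals with a mark that prevents this.

**Lemma 9 (Old marked phases).** Suppose that a walk with $j$ moves ends at a node $s$ with a marked rank $i$, and that the frame element of rank $i$ has age at least $\theta$. Then $O(j)$ membership queries yield an update.

*Proof.* Let the walk have labels $\lambda_1,\dots,\lambda_j$ and nodes $s_0,\dots,s_j=s$. Let $\eta$ be the witness of the mark, so $f(s,\eta)=0$. Apply the labels to the root directly, without passing to representatives, to get
$$\tilde s=(\tilde u,X)=s_0\cdot\lambda_1\cdots\lambda_j.$$
On any word beginning with $\tilde u$, these labels form a walk that ends at $s$ with frame $X$. The age of $x_i$ in $\tilde u$ is again at least $\theta$. Query $f(\tilde s,\eta)$.

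*Case 1: the outcome is $1$.* Put $\eta_j=\eta$, and obtain $\eta_{t-1}$ from $\eta_t$ and $\lambda_t$ by Lemma 4(d). Then $f(s_0,\eta_0)=f(\tilde s,\eta)=1$, while $f(s_j,\eta_j)=0$. So for some $t$,
$$f(s_{t-1}\cdot\lambda_t,\eta_t)=f(s_{t-1},\eta_{t-1})\ne f(s_t,\eta_t).$$
The test $\eta_t$ gives U1.

*Case 2: the outcome is $0$.* Warp $\eta$ to $(X,v)$ with $v$ packed for $\tilde s$, so that $\tilde uv\notin\mathcal L$. Obtain $v'$ by moving the phases of $v$ in $(x_{i-1},x_i]$, in order, to just above $x_i$. By packedness, this is done by a warp fixing $\mathrm{Ph}(\tilde u)\setminus\{x_i\}$.

Only comparisons with events of $\tilde u$ of phase $x_i$ can change, and all those events are at least $\theta$ old. Query $\tilde uv'$. If it is in $\mathcal L$, then $\theta\le\kappa$, and we have U3.

Otherwise, note that $(X\setminus\{x_i\},v')$ is a warp of $\eta\cdot\delta_i$. Lemma 4(c) gives
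$$f(s,(X,v'))=f(s\cdot\delta_i,\eta\cdot\delta_i)=1.$$
So Lemma 8 applies to the walk on $\tilde uv'\notin\mathcal L$. ∎

**Lemma 10 (Positive words).** If $\omega\in\mathcal L$ is rejected by $\mathcal H$, then $O((W+1)|\omega|)$ membership queries yield an update.

*Proof.* We try to build an accepting walk on $\omega$, stopping as soon as we find an update. Since there is no accepting walk, an update must be found.

The walk is built in blocks. At the start of a block, the position $(s,(Z,v))$ satisfies
$$f(s,(Z,v))=1,\qquad |Z|\le W,\qquad\text{all ages are below }2\theta.\tag{2}$$
This holds at the root. Write $v=v_1v_2$, where $v_1$ is the shortest prefix of duration at least $\theta$, or all of $v$ if there is none.

Within the block, $v_1$ denotes its unread part. A subset $Y\subseteq Z$ holds the *new* phases, and the elements of $Z\setminus Y$ are *old*. We maintain
$$f(s,T(Z,Y,v_1,v_2))=1.\tag{3}$$
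After each move, we first obtain (3) at the successor $s\cdot\lambda$. We then query the same test at its representative. Either (3) holds there too, or we have U1.

1. **Start the block.** Set $Y=\emptyset$ and query (3). If it fails, Lemma 6(a) gives $\theta\le\kappa$, and we have U3.

2. **Read the next letter $(\sigma,\tau)$ of $v_1$.** If $\tau<\theta$, replace $Z$ and $Y$ by $Z\ominus\tau$ and $Y\ominus\tau$. Then (3) is preserved by Lemma 4(a). If $\tau\ge\theta$, this is the last letter of the block. Set $Z=Y=\emptyset$ and query (3) at the successor. A failure gives U3, by Lemma 4(b).

3. **If $|Y|=W+1$, drop a new phase.** Look for an unmarked $z\in Y$ whose removal from $Z$ and $Y$ preserves (3) at the successor. By Lemmas 5 and 6(b), at most $c+d$ elements are unsuitable. If there is no suitable $z$, then $W+1\le c+d$, and we have U4. Otherwise drop $z$.

   Repeat steps 2 and 3 until $v_1=\epsilon$.

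4. **If $v_2\ne\epsilon$, drop the old phases one at a time.** Lemma 6(c) preserves (3). No event of the block has the phase of an element that is still old, since such an event would have removed it from $Z\setminus Y$. Each old element therefore has age at least $\theta$. If its rank is marked when its turn comes, Lemma 9 yields an update.

There are never more than $W$ old phases, and after step 3 there are at most $W$ new ones. A block with only short delays lasts less than $2\theta$, and a long delay empties the frame. So new phases have age below $2\theta$, and old phases have age below $4\theta$. Hence the position is ready at the start of a block and after each step 3.

After step 4 we have $Z=Y$, so (3) gives (2) for the next block. At the end of the last block, (3) says that the word of the current node is in $\mathcal L$. The walk would then accept, which is impossible.

Each move costs $O(1)$ queries, and each step 3 costs at most $W+1$ more. Lemma 9 is used at most once. ∎

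### The algorithm

**NTALearning** repeats the following steps.

1. Close the table and build $\mathcal H$.
2. Ask an equivalence query. If $\mathcal H$ is accepted, return it. When $W=0$, first convert it to the CRRTA as in Section 6.
3. Otherwise, obtain an update from Lemma 8 or Lemma 10 and apply it. All nodes, tests and marks are kept, since outcomes and unsafe ranks do not depend on $W$ or $\theta$.

**Theorem 11 (Correctness and Complexity).** Let $\mathcal L$ be recognized by a nondeterministic timed automaton with $c$ clocks and constants at most $\kappa$, and suppose that its wait degree $d$ is finite. Put $r=c+d+1$ and $N=N_{2r-1}(\mathcal L)$.

Given only $\Sigma$, NTALearning terminates and returns a timed automaton for $\mathcal L$ with at most $2r-1$ clocks. It asks
$$O\big((d+1)N+\log\kappa\big)$$
equivalence queries and
$$O\big(rm\kappa N^2+rh((d+1)N+\log\kappa)\big)$$
membership queries. Its running time is polynomial in $N$, $m$, $(2r\kappa)^r$ and the encoding length of the counterexamples.

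*Proof.* The conditions on U3 and U4 ensure that $\theta\le2\kappa$ and $W\le c+d$. So all nodes have width at most $2r-1$. Distinct rows belong to distinct local residuals, which gives $|S|\le N$.

Thus U1 occurs fewer than $N$ times, and U2 at most $dN$ times by Lemma 5. Also, U3 occurs at most $\log_2\kappa+1$ times, and U4 at most $c+d$ times. We have $N\ge2r$, since there are local residuals of every width. Every counterexample causes an update. This proves termination and the bound on equivalence queries.

There are $O(N)$ tests, and each node has $O(rm\kappa)$ available labels. Filling the table therefore costs $O(rm\kappa N^2)$ membership queries. This includes recomputing the rows of long labels when $\theta$ doubles. Each counterexample costs $O(rh)$ further queries. The final conversion, if it takes place, adds at most $n\le N$ equivalence queries and polynomial time (Section 6).

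It remains to bound the sizes of the stored objects. A node is obtained from the root by at most $N$ labels, and each midpoint adds one bit of precision. A new test has at most $h$ more letters than the longest earlier witness, so all tests have polynomial length. A warp makes the phases of a test equally spaced, so its encoding has polynomial length too. Lemma 7 bounds the cost of building the hypotheses. ∎

By Proposition 1, the theorem applies to every nondeterministic automaton whose clocks are tested only by $<$, $\le$ and $=$. It also applies to every deterministic automaton, and to finite unions and intersections of such languages. For deterministic targets with a fixed number of clocks, Theorem 3 makes $N$ polynomial in $|Q|$ and $\kappa$.

## 6. Residual real-time automata

We recall the definitions of [1]. A residual $u^{-1}\mathcal L$ is *prime* if it is not the union of the residuals strictly contained in it. The CRRTA has the prime residuals as its locations. A prime $P$ is initial if $P\subseteq\mathcal L$, and accepting if $\epsilon\in P$. It moves to $P'$ on $(\sigma,\tau)$ if $P'\subseteq(\sigma,\tau)^{-1}P$.

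**Theorem 12 (Real-time languages).** Let $\mathcal L$ have $n$ residuals and be recognized by a real-time automaton with constants at most $\kappa$. Then NTALearning submits only real-time automata and returns the CRRTA of $\mathcal L$. It asks $O(n+\log\kappa)$ equivalence queries and $O(m\kappa n^2+h(n+\log\kappa))$ membership queries. Its running time is polynomial in $n$, $m$, $\kappa$ and the encoding length of the counterexamples.

*Proof.* Here $c=d=0$. So $W$ stays $0$, and $N\le2n$ by Theorem 3. The accepted hypothesis is a deterministic real-time automaton. Minimize it as a finite automaton over its $O(m\kappa)$ labels. Its locations are now the residuals, and a product construction computes the inclusions between them. It remains to find the primes.

For a residual $R$, redirect every transition entering $R$ to all residuals strictly contained in $R$. Do the same with the initial marker if $R=\mathcal L$. By induction on the length of words, each location $P$ of the new automaton accepts a subset of $P$. It accepts all of $P$ if $R$ is not prime.

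If $R$ is prime, choose a shortest $u$ with $u^{-1}\mathcal L=R$, and a word $v\in R$ that lies in no smaller residual. The new automaton rejects $uv\in\mathcal L$.

So one equivalence query decides whether $R$ is prime, and $n$ queries determine the CRRTA. ∎

Theorem 12 shows that the extension loses nothing on the original class. Its query counts are close to those of the method of [15] applied to regions; the new content is Theorem 11 for $c>0$.

## 7. A lower bound

Theorem 11 counts local residuals of width up to $2(c+d)+1$. The term $d$ cannot be removed, even for one clock.

**Theorem 13 (Necessary width).** For every $\ell\ge1$ there is a class of languages over $\{a,b\}$ with the following properties.

- Each language has $c=1$, $\kappa=1$, wait degree at most $\ell$, and $N_e\le4^{e+3}$ for every $e$.
- Every deterministic learner, with any kind of hypotheses, can be forced to ask $2^\ell$ queries by a teacher whose counterexamples have length $2\ell$.

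Hence, for languages of wait degree at most $d$, a query bound polynomial in $N_e$, $m$, $\kappa$, $h$ and $d$ requires $e=\Omega(d)$.

*Proof.* An *echo* of $w\in\{a,b\}^\ell$ is a timed word with letters $wa^\ell$ and timestamps satisfying
$$0<t_1<\dots<t_\ell<1,\qquad t_{\ell+i}=t_i+1\quad(1\le i\le\ell).$$
For $B\subseteq\{a,b\}^\ell$, let $\mathcal L_B$ contain all timed words except the echoes of members of $B$.

A one-clock automaton guesses why its input is not such an echo. Either the letters are wrong, or one of the first $\ell$ delays is zero, or $t_\ell\ge1$, or some $t_{\ell+i}-t_i$ is below or above $1$.

If $u$ is not a prefix of an excluded echo, its residual contains every word, so it has no waiting phase. Otherwise $|\mathrm{Ph}(u)|\le\ell$. So the wait degree is at most $\ell$.

Now let $(u,X)$ have width $e$, where $u$ is a prefix of length $j$ of an excluded echo. A packed word has no phase in $\mathrm{Ph}(u)\setminus X$. So the local residual is constantly $1$ unless $X$ contains every nonzero phase that remains to be repeated.

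- If $j\le\ell$, this requires $j\le e+1$. Up to warps, there are at most $4^j$ such nodes for each $j$.
- If $j>\ell$, only one continuation is rejected. The local residual is determined by the ranks of its timestamps in $X$, which leaves at most $2^e$ possibilities.

So there are at most $1+2^e+\sum_{j\le e+1}4^j\le4^{e+2}$ local residuals of width $e$. Summing over widths gives $N_e\le4^{e+3}$.

The teacher decides $B$ as the queries arrive. A membership query forces it to decide at most one word $w$. For an equivalence query, it picks an undecided $w$ and an echo of $w$, and decides $w$ so that the hypothesis is wrong on that echo. After fewer than $2^\ell$ queries, some word is undecided, so two targets are still possible. ∎

## 8. Conclusion

The learning theorem for nondeterministic real-time automata extends to all timed automata whose languages have finite wait degree, including languages that cannot be determinized. Local residuals take the place of residuals, both in the algorithm and in its bound.

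The result has three limits. Like $n$ in [1], the parameter $N$ can be exponential in the number of locations, and for $c>0$ also in $\kappa$. We claim a canonical output only for real-time languages. Finally, equivalence of timed automata is undecidable in general [3], so the teacher must be understood as an oracle; it can be replaced by random testing in the usual way [2], with an approximate guarantee. We have not evaluated the algorithm experimentally.
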